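\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\step}[1]{\par\bigskip\noindent{\em #1}\par\nopagebreak\medskip\noindent}
\begin{document}
\title{Asymptotic equivalence and phase transitions in a regression model for Gibbs random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that fixed-design regression with errors drawn from a smooth finite-range Gibbs field is asymptotically equivalent, in Le Cam's sense, to a Gaussian regression whose variances are random and observed. No mixing, ergodicity or stationarity is assumed, so the result holds at every temperature and in every phase. For planar images it requires H\"older smoothness $\beta>1$. We then give a sharp criterion for the variances to be replaceable by a constant. For a noise built on the critical planar Ising model, this is possible if and only if $\beta>8$.

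{\em Short title:} Asymptotic equivalence and phase transitions.
\end{abstract}

\section{Introduction and notations}
The purpose of this paper is to find the Gaussian model that approximates a fixed-design regression with spatially interacting errors, when nothing is assumed about the decay of their dependence. One observes
\begin{equation}\label{model}
Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
\end{equation}
where $g$ is unknown and $(\varepsilon_i)_{i\in\Z^d}$ is a real random field. El Machkouri and Stoica \cite{ES} proved that, under the projective criterion of Dedecker \cite{Ded}, kernel estimates of $g$ at finitely many points are asymptotically normal, with a variance that may be random if the field is not ergodic. Their motivations included Gibbs fields with a phase transition and the computation of a $p$-value at each pixel of a denoised image. Both call for more. The projective criterion forces the covariances to be summable, which typically fails at a critical point. Moreover, the analysis of an image involves all pixels at once, and often nonlinear procedures. We therefore approximate the whole statistical experiment.

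For independent Gaussian errors, equivalence with the white noise model is due to Brown and Low \cite{BL} when $d=1$ and to Rei\ss{} \cite{Rei} in general. Grama and Nussbaum \cite{GNu} treated independent non-Gaussian errors for $d=1$, and Grama and Neumann \cite{GNe} treated autoregression. Dependent Gaussian errors on the line were studied by Schmidt-Hieber \cite{SH} and by Dette and Kroll \cite{DK}. We know of no published result of this type for dependent non-Gaussian random fields. For Markov fields without mixing, central limit theorems for conditionally centred statistics are available; see Comets and Jan\v{z}ura \cite{CJ} and Deb \cite{Deb}.

We show that (\ref{model}) is equivalent to a Gaussian regression whose variances form an observed random field. All the long-range behaviour of the noise is carried by these variances, and at a critical point they can fluctuate enough to destroy the equivalence with white noise. A Gaussian approximation with random variance was obtained earlier, for null recurrent diffusions, by Delattre and Hoffmann \cite{DH}.

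The proof has two parts. First, conditionally on its high frequencies, the Gibbs field is shown to be close to a strongly log-concave law, whatever the temperature. Conditioning on residuals in a location model is an idea of Fisher (see \cite{EH}). Second, a Hamiltonian flow moves the signal from this log-concave noise into an auxiliary Gaussian noise, one scale at a time. This step is reminiscent of the transfer of states in quantum statistics \cite{GJK} and of Yau's relative entropy method \cite{Yau}. As in \cite{BCLZ,Rei}, coarse and fine scales are treated separately.

For $k\in\Z^d$ put $|k|=\max_l|k_l|$, and for $\omega\in\R^{\Z^d}$ put $(T^k\omega)_i=\omega_{i+k}$. We write $\partial_k=\partial/\partial\omega_k$, and $\mathbf 1$ for the configuration equal to $1$ everywhere. The Euclidean norm is $\|\cdot\|$. Let $\Phi$ be a real function on $\R^{\Z^d}$ that depends only on the coordinates in a finite set $S\ni0$ of diameter at most $r$. For finite $\Gamma\subset\Z^d$ set
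$$
H_\Gamma=\sum_{j:\,(j+S)\cap\Gamma\neq\emptyset}\Phi\circ T^j .
$$
We call $\varepsilon$ a Gibbs field for $\Phi$ if, for every finite $\Gamma$, the law of $(\varepsilon_i)_{i\in\Gamma}$ given the other coordinates has a Lebesgue density proportional to $e^{-H_\Gamma}$. There may be many such fields for one $\Phi$. The {\em score} and the {\em local information} are
$$
\xi=\partial_0H_{\{0\}}\qquad\textrm{and}\qquad\lambda=\sum_k\partial_k\xi .
$$
They depend only on $(\omega_k)_{|k|\le r}$. We write $\xi_i=\xi(T^i\varepsilon)$ and $\lambda_i=\lambda(T^i\varepsilon)$. For i.i.d.\ errors, $E\lambda_0$ is the usual Fisher information.

\section{Main results}
We begin with Le Cam's distance (see \cite{LY}).

\medskip\noindent
\textbf{Definition.} {\em The deficiency of an experiment $\cE=(P_g)$ with respect to $\cF=(Q_g)$ is $\inf_M\sup_g\|MP_g-Q_g\|_{\TV}$, the infimum being over Markov kernels $M$. The distance $\Delta(\cE,\cF)$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent if their distance tends to zero.}

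\medskip\noindent
For any prior and any gain function with values in $[0,1]$, the optimal expected gains in $\cE$ and $\cF$ differ by at most $\Delta(\cE,\cF)$.

Let $\beta,B>0$ and $m=\lceil\beta\rceil-1$. The parameter set $\Sigma(\beta,B)$ consists of the functions $g$ on $\R^d$ that vanish outside $[0,1]^d$, whose derivatives of order at most $m$ are bounded by $B$, and whose derivatives of order $m$ are $(\beta-m)$-H\"older with constant $B$. We identify $g$ with the vector $(g(i/n))_{i\in\Lambda_n}$ and denote the experiment (\ref{model}) by $\cE_n$. The assumptions on the noise are as follows.
\begin{itemize}
\item[\textbf{A1)}] $\Phi$ is of class $C^3$, with bounded derivatives of orders two and three.
\item[\textbf{A2)}] There are $a_1,a_2>0$ such that $\sum_k\omega_k\partial_k\Phi(\omega)\ge a_1\omega_0^2-a_2$ for all $\omega$.
\item[\textbf{A3)}] $\varepsilon$ is a Gibbs field for $\Phi$, and $\sup_iE|\varepsilon_i|^p<\infty$ for every $p$.
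\end{itemize}
The interaction need not be convex or weak, and A1) and A2) are preserved when $\Phi$ is multiplied by any inverse temperature.

We now define two Gaussian experiments. Let $J=(J_i)_{i\in\Lambda_n}$ be a positive random vector whose law does not depend on $g$. In $\cG_n(J)$ one observes $J$ and
\begin{equation}\label{gauss}
Z_i=g(i/n)+J_i^{-1/2}\tau_i,\qquad i\in\Lambda_n,
\end{equation}
where the $\tau_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $J$. If all $J_i$ equal a constant $I$ we write $\cG_n(I)$. For $\beta>d/2$ the latter is asymptotically equivalent to the white noise model \cite{Rei}.

For the second experiment, let $\beta>d/2$ and fix any $\delta$ with $0<\delta<1-d/(2\beta)$. Halving each side of $\Gamma_n=\{r+1,\dots,n-r\}^d$ as evenly as possible $j$ times gives $2^{jd}$ {\em cells of level $j$}. Let $V_j$ be the space of vectors that vanish outside $\Gamma_n$ and are polynomial of degree at most $m$ on each of these cells. Let $P_j$ be the orthogonal projection of $\R^{\Lambda_n}$ onto $V_j$. Put $j_1=\lfloor(1-\delta)\log_2n\rfloor$, $V=V_{j_1}$ and $P=P_{j_1}$. Writing $\varepsilon$ also for its restriction to $\Lambda_n$, define
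$$
A=\varepsilon-P\varepsilon\qquad\textrm{and}\qquad
F=\big(E(\partial_i\partial_kH_{\Gamma_n}(\varepsilon)\mid A)\big)_{i,k\in\Gamma_n}.
$$
The operator $PFP$ on $V$ is the Fisher information given the residual $A$; in particular it is nonnegative. In $\cF_n$ one observes $A$ and $(PFP)^{1/2}Pg+\tau$, where $\tau$ is a standard Gaussian vector of $V$ independent of $A$.

\medskip\noindent
\textbf{Main theorem.} {\em Assume A1)--A3) and $\beta>d/2$.
\begin{itemize}
\item[(i)] $\Delta(\cE_n,\cF_n)\to0$.
\item[(ii)] Assume also $\beta>d^2/4$, which is automatic for $d\le2$. There are constants $0<c<C$ and random vectors $J=J^{(n)}\in[c,C]^{\Lambda_n}$, functions of $A$, such that
$$
\Delta(\cE_n,\cG_n(J))\to0
$$
and
\begin{equation}\label{Jlambda}
E\Big(\sum_iu_i(J_i-\lambda_i)\Big)^2\le C\|u\|^2\qquad\textrm{for all }u\in V.
\end{equation}
\end{itemize}
In both cases, the Markov kernels that carry $\cE_n$ to the Gaussian experiment depend on the law of the noise only through $\Phi$.}

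\medskip\noindent
By (\ref{Jlambda}), $J$ has the same large-scale fluctuations as the local information. These fluctuations decide whether $J$ can be replaced by a constant.

\medskip\noindent
\textbf{Corollary.} {\em Assume A1)--A3) and that $\varepsilon$ is stationary. Then $I=E\lambda_0$ is positive. Suppose that for some $0<\kappa\le\min(d,2)$ and all $L\ge1$,
\begin{equation}\label{upper}
\sum_{|k|\le L}|\mathrm{Cov}(\lambda_0,\lambda_k)|\le CL^{d-\kappa}.
\end{equation}
\begin{itemize}
\item[(i)] If $\beta>d^2/(2\kappa)$, then $\Delta(\cE_n,\cG_n(I))\to0$.
\item[(ii)] Suppose moreover that $\kappa<\min(d,2)$ and that, for some $\phi\in C_c^\infty((0,1)^d)$, some $c>0$ and all large integers $L$,
\begin{equation}\label{lower}
E\Big|\sum_i\phi^2(i/L)(\lambda_i-I)\Big|\ge cL^{d-\kappa/2}.
\end{equation}
If $\beta\le d^2/(2\kappa)$, then $\liminf_n\Delta(\cE_n,\cG_n(I'))>0$ for every $I'>0$ and every $B>0$.
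\end{itemize}}

\noindent
In Section 4 we give a planar field that satisfies (\ref{upper}) and (\ref{lower}) with $\kappa=1/4$, so that the threshold is $\beta=8$.

\medskip\noindent
\textbf{Remark.} As usual in the comparison of experiments, $\Phi$ is treated as known. Assumption A1) allows multi-well potentials that are quadratic at infinity, but not quartic ones. For $d\ge3$ we do not claim that the condition $\beta>d^2/4$ is optimal.

\section{Proofs}
The positive constants $c,C$ do not depend on $n$ or $g$, and $n$ is taken large. Vectors are extended by zero to $\Z^d$. We write $H=H_{\Gamma_n}$. This function involves only coordinates in $\Lambda_n$, and we differentiate it with respect to those in $\Gamma_n$. A symmetric matrix indexed by $\Gamma_n$ is called {\em local} if its entries are bounded by $C$ and vanish for $|i-k|>r$.

We use three classical facts about a probability $\mu$ with density proportional to $e^{-U}$ on a Euclidean space.
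\begin{itemize}
\item If $\nabla^2U\ge c$, then $\mathrm{Var}_\mu(\psi)\le c^{-1}\int\|\nabla\psi\|^2d\mu$ \cite{BrL}. Applying this to $\psi$ and $\psi^2$ shows that centred $1$-Lipschitz functions are bounded in $L^4(\mu)$.
\item If $U$ is convex and $K$ is a convex neighbourhood of $0$, then $t\mapsto\log\mu(tK)$ is concave on $(0,\infty)$ (Pr\'ekopa's theorem, see \cite{BrL}).
\item If $\gamma$ is the centred Gaussian law with precision matrix $G\ge c$, then $\|\mu-\gamma\|_{\TV}^2\le C\int\|\nabla U(u)-Gu\|^2d\mu(u)$. This combines the logarithmic Sobolev inequality \cite{Gro} with Pinsker's inequality.
\end{itemize}

\subsection{Proof of the main theorem}
For a $C^1$ function $\varphi$ of finitely many coordinates put $\zeta_\varphi=\varphi\xi-\partial_0\varphi$. If $\varphi$ and $\partial_0\varphi$ have polynomial growth, integration by parts in $\omega_i$ gives
\begin{equation}\label{ibp}
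E\big(\zeta_\varphi(T^i\varepsilon)\mid\varepsilon_k,\ k\ne i\big)=0 .
\end{equation}
This is conditional centring of the kind studied by Nahapetian and Petrosian \cite{NP}.

\step{3.1.1 Reduction to piecewise polynomial signals}
For $j\le j_1$, the cells of level $j$ have sides of order $L_j=n2^{-j}$. Put $\ell=L_{j_1}\asymp n^\delta$. All norms on polynomials of bounded degree are equivalent. Hence $V_j$ has an orthonormal basis $\cB_j$ with a bounded number of vectors per cell, each supported by its cell, such that
\begin{equation}\label{basis}
\|e\|_\infty\le CL_j^{-d/2},\qquad\sum_i|e_{i+k}-e_i|\le CL_j^{d/2-1}\qquad(e\in\cB_j,\ |k|\le r).
\end{equation}
In particular the $P_j$ are uniformly bounded for $\|\cdot\|_\infty$. Taylor's formula, which also shows that $|g|\le Cn^{-\beta}$ on $\Lambda_n\setminus\Gamma_n$, gives
\begin{equation}\label{approx}
\|Pg-P_jg\|_\infty\le C2^{-j\beta},\qquad\|g-Pg\|\le Cn^{d/2-(1-\delta)\beta}\to0 .
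\end{equation}
Let $R(\omega)=\nabla^2H(\omega)-\diag(\lambda(T^i\omega))$. Since $(R(\omega)e)_i=\sum_k(\partial_k\xi)(T^i\omega)(e_{i+k}-e_i)$, we have for every vector $a$
\begin{equation}\label{R}
|\langle a,R(\omega)e\rangle|\le CL_j^{d/2-1}\|a\|_\infty\qquad(e\in\cB_j).
\end{equation}

For $u\in\R^{\Lambda_n}$, (\ref{ibp}) gives $E(\sum_iu_i\xi_i)^2=E\langle u,\nabla^2H_{\Lambda_n}(\varepsilon)u\rangle\le C\|u\|^2$. Differentiating the conditional density on $\Lambda_n$ in the direction $u$, we see that the laws of $\varepsilon$ and $\varepsilon+u$ are within $E|\sum_iu_i\xi_i|\le C\|u\|$ in total variation. The same bound holds for the noise in (\ref{gauss}) when $J\le C$. By (\ref{approx}), we may therefore replace $g$ by $f=Pg$ in all the experiments.

\step{3.1.2 Stationary solutions of the integration by parts formula}
Call {\em test function} an element of $C^1_c(\R^{\{|k|\le s\}})$ for some $s\ge r$. For such a $\varphi$, the function $\zeta_\varphi$ is bounded and continuous. Put $C_0=(a_2+2)/a_1$. Let $\cM$ be the set of stationary probabilities $\nu$ on $\R^{\Z^d}$ such that $\int\omega_0^2\,d\nu\le C_0$ and $\int\zeta_\varphi\,d\nu=0$ for all test functions. This set is weakly compact. By density, it is enough to impose the last identity for a fixed sequence $\varphi_1,\varphi_2,\dots$ of test functions. By truncation, it extends to all $\varphi$ such that $\varphi$ and $\partial_0\varphi$ grow at most linearly.

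\begin{lemma}\label{lemM}
There is $c_0>0$ such that $\int\lambda\,d\nu\ge4c_0$ for all $\nu\in\cM$. If $\nu$ and its image under $\omega\mapsto\omega+t\mathbf 1$ both belong to $\cM$, then $t=0$.
\end{lemma}
{\em Proof of Lemma \ref{lemM}.} Let $\nu\in\cM$ and let $\nu'$ be its marginal on $\{|k|\le2r\}$. For $|i|\le r$, the identity at site $i$ says that the measure $e^{H_{\{i\}}}\nu'$ has zero distributional derivative in $\omega_i$. So the support of $\nu'$ is stable under any change of $\omega_i$, and the marginal of $\nu$ on $\{|k|\le r\}$ has full support.

We have $\xi(s\mathbf 1)=\sum_k\partial_k\Phi(s\mathbf 1)$. By A2), the function $s\mapsto\xi(s\mathbf 1)$ is unbounded. Hence it is not periodic, and its derivative $\lambda(s\mathbf 1)$ is not identically zero.

If the image of $\nu$ is in $\cM$, then $\int\varphi\,(\xi(\cdot+t\mathbf 1)-\xi)\,d\nu=0$ for all test functions. Thus $\xi(\cdot+t\mathbf 1)=\xi$ everywhere, and $t=0$.

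Next choose a smooth test function $\varphi$ with $\int\varphi\lambda\,d\nu\ne0$. For a cube $w$ put $X=\sum_{i\in w}\xi\circ T^i$ and $X'=\sum_{i\in w}\zeta_\varphi\circ T^i$. We use the identities $\int\zeta_\varphi\psi\,d\nu=\int\varphi\,\partial_0\psi\,d\nu$ and $\partial_0(\xi\circ T^k)=\partial_k\xi$. As $w$ grows, they give
$$
\frac1{\sharp w}\int X^2d\nu\to\int\lambda\,d\nu,\qquad
\frac1{\sharp w}\int XX'd\nu\to\int\varphi\lambda\,d\nu,\qquad
\frac1{\sharp w}\int X'^2d\nu=O(1).
$$
By the Cauchy--Schwarz inequality, $\int\lambda\,d\nu>0$. Since $\lambda$ is bounded and continuous and $\cM$ is compact, the bound is uniform.\hfill$\Box$

\step{3.1.3 Typical configurations}
Call {\em small cube} a cube of side $\ell'=\lfloor\sqrt\ell\rfloor$ contained in $\Lambda_n$. For an integer $M$, let $\cT$ be the set of $\omega\in\R^{\Lambda_n}$ such that, for every small cube $w$,
$$
\frac1{\sharp w}\sum_{i\in w}\omega_i^2\le C_0\qquad\textrm{and}\qquad
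\max_{k\le M}\Big|\frac1{\sharp w}\sum_{i\in w}\zeta_{\varphi_k}(T^i\omega)\Big|\le\frac1M .
$$

\begin{lemma}\label{lemT}
For every $\alpha>0$ one can choose $M$ so that, for large $n$:
\begin{itemize}
\item[(a)] $\P(\varepsilon\notin\cT)=O(n^{-p})$ for every $p$;
\item[(b)] for $\omega\in\cT$, the average of $\lambda(T^i\omega)$ over each small cube is at least $3c_0$, and $\langle u,\nabla^2H(\omega)u\rangle\ge2c_0\|u\|^2$ for all $u\in V$;
\item[(c)] if $\omega\in\cT$, $v\in V$ and $\omega+v\in\cT$, then $\|v\|_\infty\le\alpha$.
\end{itemize}
\end{lemma}
{\em Proof of Lemma \ref{lemT}.} (a) By (\ref{ibp}), the variables $\zeta_\varphi(T^i\varepsilon)$ are martingale differences along each coset of a sufficiently sparse sublattice. Burkholder's inequality gives $E|\sum_{i\in w}\zeta_\varphi(T^i\varepsilon)|^p\le C(\sharp w)^{p/2}$ for every $p\ge2$. There are at most $n^d$ small cubes, and $\sharp w$ grows like a power of $n$. So, outside an event of probability $O(n^{-p})$ for every $p$, the averages of $\zeta_\varphi(T^i\varepsilon)$ over small cubes are uniformly $o(1)$. For $\varphi=\varphi_k$, replacing $\varepsilon$ by zero outside $\Lambda_n$ changes them by $O(1/\ell')$. This gives the second condition.

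For the first, take $\varphi=\omega_0$, so that $\zeta_\varphi(T^i\varepsilon)=\varepsilon_i\xi_i-1$. By A1) and A2),
$$
\frac1{\sharp w}\sum_{i\in w}\varepsilon_i\xi_i\ge\frac{a_1}{\sharp w}\sum_{i\in w}\varepsilon_i^2-a_2-\frac C{\ell'}\big(1+\max_i\varepsilon_i^2\big),
$$
the maximum being over the sites within distance $r$ of $\Lambda_n$. By A3), it exceeds $\sqrt{\ell'}$ with probability $O(n^{-p})$. This proves (a) for every $M$.

(b) Consider any sequence of configurations $\omega\in\cT$ and small cubes $w$ along which $M$ and $n$ tend to infinity. The empirical measures $(\sharp w)^{-1}\sum_{i\in w}\delta_{T^i\omega}$ are tight, and all their limit points lie in $\cM$. The first assertion follows from Lemma \ref{lemM} by contradiction.

Each cell of level $j_1$ is tiled by small cubes up to a proportion $O(\ell'/\ell)$. On each of these cubes, $u_i^2$ varies by $O(\ell'/\ell)$ times its mean over the cell. Hence $\sum_i\lambda(T^i\omega)u_i^2\ge(3c_0-o(1))\|u\|^2$. By (\ref{basis}) and (\ref{R}), the entries of $PR(\omega)P$ in the basis $\cB_{j_1}$ are $O(1/\ell)$, and they vanish unless the two cells are equal or adjacent. The second assertion follows.

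(c) Otherwise there is a sequence as above with $\omega+v\in\cT$ and $\|v\|_\infty>\alpha$. Take a site $i$ where $|v_i|$ is maximal, and a small cube $w\ni i$ inside the same cell of level $j_1$. On $w$ we have $v=v_i(1+o(1))$ uniformly. The average of $v^2$ over $w$ is at most $4C_0$, so $v_i\to t\neq0$ along a subsequence. Along a further subsequence, the empirical measures of $\omega$ and $\omega+v$ converge to two elements of $\cM$ that differ by the translation $t\mathbf 1$. This contradicts Lemma \ref{lemM}.\hfill$\Box$

\step{3.1.4 Conditioning on the residual}
Since $f\in V$, the statistic $Y-PY$ equals $A$. Given $A$, the noise has a density proportional to $e^{-H}$ on $A+V$. The statistician can therefore draw a copy $\hat\varepsilon$ of $\varepsilon$, conditionally independent given $A$, without knowing $f$. Note that $A$ is a function of $\hat\varepsilon$. Observing $Y$ is thus equivalent to observing
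$$
\hat\varepsilon\qquad\textrm{and}\qquad Y-\hat\varepsilon=f+v,
$$
where, given $\hat\varepsilon$, the vector $v=\varepsilon-\hat\varepsilon$ has the law $\mu'$ on $V$ with density proportional to $e^{-H(\hat\varepsilon+v)}$.

Say that $A$ is {\em good} if $\P(\varepsilon\notin\cT\mid A)\le n^{-2d}$, and that $\hat\varepsilon$ is {\em good} if moreover $\hat\varepsilon\in\cT$. By Lemma \ref{lemT}(a), $\hat\varepsilon$ is good with probability $1-O(n^{-d})$.

\begin{lemma}\label{lemU}
Let $\alpha$ be small enough. For each good $\hat\varepsilon$ there is a $C^3$ function $U$ on $\R^{\Gamma_n}$, with local Hessian and third derivatives bounded by $C$, such that
$$
\langle u,\nabla^2U(v)u\rangle\ge c_0\|u\|^2\qquad(u,v\in V).
$$
Moreover, the law $\mu$ on $V$ with density proportional to $e^{-U}$ satisfies $\|\mu-\mu'\|_{\TV}\le Cn^{-d}$, and the entries of $\int\nabla^2U\,d\mu-F$ are $O(n^{-d})$.
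\end{lemma}
{\em Proof of Lemma \ref{lemU}.} Let $\chi$ be a smooth function of $(\omega_k)_{k\in S}$, equal to $1$ on $[-2,2]^S$ and to $0$ outside $[-3,3]^S$. Write each term $\Phi(T^j(\hat\varepsilon+v))$ of $H(\hat\varepsilon+v)$ as its second-order Taylor polynomial at $v=0$ plus a remainder. Multiply the remainder by $\chi(T^jv/\alpha)$, and let $U$ be the resulting sum. By A1), the truncated remainders have second derivatives $O(\alpha)$ and third derivatives $O(1)$. So $\nabla^2U(v)$ is within $C\alpha$ of $\nabla^2H(\hat\varepsilon)$ in operator norm, with $C$ independent of $\alpha$. We fix $\alpha\le c_0/C$, and Lemma \ref{lemT}(b) gives the convexity bound.

Let $K=\{v\in V:\|v\|_\infty\le\alpha\}$. By Lemma \ref{lemT}(c), $\mu'(K)\ge1-n^{-2d}$. On $2K$ we have $U(v)=H(\hat\varepsilon+v)$, so $\mu$ and $\mu'$ are proportional there. The concave function $\psi(t)=\log\mu(tK)$ therefore satisfies $\psi(2)-\psi(1)\le2n^{-2d}$, whence
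$$
\psi(n^d)-\psi(1)\le2n^{-d}.
$$
On the other hand, $\|\nabla U(0)\|^2\le Cn^d$ because $\hat\varepsilon\in\cT$, and
$$
n^d\ge\dim V=\int\langle v,\nabla U(v)\rangle\,d\mu\ge\int\big(c_0\|v\|^2-\|v\|\,\|\nabla U(0)\|\big)\,d\mu .
$$
Hence $\int\|v\|^2d\mu\le Cn^d$, and Markov's inequality gives $\psi(n^d)\ge-Cn^{-d}$. So $\mu(K)\ge1-Cn^{-d}$, which yields the bound in total variation. The last assertion follows because $F=\int\nabla^2H(\hat\varepsilon+v)\,d\mu'(v)$.\hfill$\Box$

\step{3.1.5 Moving the signal into a Gaussian noise}
This step is the core of the argument. Fix a good $\hat\varepsilon$ and a local matrix $G$ with $\langle u,Gu\rangle\ge c\|u\|^2$ on $V$. For $a\in V$, let $\mu_a$ and $\gamma_a$ be the laws on $V$ with densities proportional to $e^{-U(q-a)}$ and $e^{-\langle p-a,G(p-a)\rangle/2}$. Let $\Pi_j$ be the projection of $V$ onto $V_j$ that is orthogonal for $\langle\cdot,G\,\cdot\rangle$. Put
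$$
f_j=f-\Pi_jf,\qquad D=\int\nabla^2U\,d\mu-G,\qquad\rho=n^{-\beta d/(2\beta+d)},
$$
and $j_0=\lfloor\frac d{2\beta+d}\log_2n\rfloor$. Then $j_0<j_1$, $\rho\asymp2^{-j_0\beta}\asymp L_{j_0}^{-d/2}$ and $2^{j_0d}\asymp n^d\rho^2$. The condition $\beta>d/2$ means that $n^{d/2}\rho^2\to0$.

\begin{lemma}\label{swap}
We have $\|f_j\|_\infty\le C2^{-j\beta}$. There is a bijection $\Psi$ of $V\times V$, not depending on $g$, such that the image of $\mu_f\otimes\gamma_0$ under $\Psi$ is within
\begin{equation}\label{bound}
C\Big(n^{d/2}\rho^2+\|P_{j_0}DP_{j_0}\|_{\mathrm{HS}}+\sum_{j=j_0}^{j_1-1}\|P_{j+1}Df_j\|\Big)
\end{equation}
of $\mu_0\otimes\gamma_f$ in total variation. Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.
\end{lemma}
{\em Proof of Lemma \ref{swap}. Preliminary bounds.} Let $G_j$ be the restriction of $P_jG$ to $V_j$, so that $\Pi_j=G_j^{-1}P_jG$. Its spectrum lies in $[c,C]$, hence $G_j^{-1}=C^{-1}\sum_{k\ge0}(1-G_j/C)^k$. In the basis $\cB_j$, the entries of the $k$th term are at most $(1-c/C)^k$, and they vanish for cells more than $k$ cells apart (this argument is classical, see \cite{DMS}). So the $\Pi_j$ are uniformly bounded for $\|\cdot\|_\infty$. Since $f_j=(1-\Pi_j)(Pg-P_jg)$, the first claim follows from (\ref{approx}).

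In the rest of this proof, $v$ has law $\mu$. The third derivatives of $U$ are bounded and vanish unless the three sites are within distance $r$ of each other. Therefore
\begin{equation}\label{taylor}
\|\nabla U(v+a)-\nabla U(v)-\nabla^2U(v)a\|^2\le C\sum_ia_i^4 .
\end{equation}
For the same reason, $v\mapsto\langle e,\nabla^2U(v)a\rangle$ is $C\|a\|_\infty$-Lipschitz when $\|e\|=1$. Summing the variance bounds over $e\in\cB_j$, we get for nonrandom $a$
\begin{equation}\label{conc}
E\|P_j(\nabla^2U(v)-G)a\|^2\le C2^{jd}\|a\|_\infty^2+\|P_jDa\|^2 .
\end{equation}

\noindent{\em Coarse levels.} Write $*$ for the index $j_0$ and put $a=f_*$. Let $\theta(q)$ be the minimiser of $u\mapsto U(q-u)$ over $V_*$. Then $\theta(q+u)=\theta(q)+u$ for $u\in V_*$, so
$$
\Psi_*(q,p)=\big(q-\theta(q)+\Pi_*p,\ p-\Pi_*p+\theta(q)\big)
$$
is an involution. Put $u=\theta(v+a)$ and $y=v+a-u$. Knowing $y$ amounts to knowing $v+a$ modulo $V_*$. Given $y$, the vector $u$ thus has a density proportional to $e^{-U(y-a+u)}$ on $V_*$.

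Let $u'$ be an independent centred Gaussian vector of $V_*$ with precision $G_*$. Let $\epsilon$ be the total variation distance between the laws of $(y,u)$ and $(y,u')$, and put $z=G_*^{-1}P_*\nabla U(v)$. The third classical fact, applied given $y$, shows that
$$
\epsilon^2\le CE\|P_*\nabla U(v)-G_*u\|^2\le CE\|z-u\|^2\le CE\|P_*\nabla U(v+a-z)\|^2 .
$$
The last inequality uses strong convexity and $P_*\nabla U(v+a-u)=0$. Now $P_*Ga=0$ and $P_*Gz=P_*\nabla U(v)$, so (\ref{taylor}) gives
$$
\epsilon^2\le CE\|P_*(\nabla^2U(v)-G)(a-z)\|^2+CE\sum_i(a_i^4+z_i^4).
$$
The vector $z$ is a centred $C$-Lipschitz function of $v$. Its covariance operator is therefore bounded, and its coordinates in $\cB_*$ are bounded in $L^4$. By (\ref{basis}), the second term is $O(n^d\rho^4)$.

In the first term, the contribution of $a$ is bounded by (\ref{conc}). For that of $z$, note that the entries of $P_*(\nabla^2U(v)-G-D)P_*$ in $\cB_*$ are centred and $C\rho$-Lipschitz, and that each row has a bounded number of nonzero entries. Hence
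$$
E\|P_*(\nabla^2U(v)-G)z\|^2\le C2^{j_0d}\rho^2+C\|P_*DP_*\|_{\mathrm{HS}}^2 .
$$
Altogether, $\epsilon$ is bounded by (\ref{bound}).

If $q=v+f$ and $p$ is independent with law $\gamma_0$, then
$$
\Psi_*(q,p)=(y+\Pi_*p,\ p-\Pi_*p+\Pi_*f+u).
$$
The vectors $\Pi_*p$ and $p-\Pi_*p$ are independent, and $\Pi_*p$ has the law of $u'$. Replacing $u$ by $u'$ costs $\epsilon$ and makes the two components independent. The second then has law $\gamma_{\Pi_*f}$, and the law of the first is within $\epsilon$ of that of $y+u=v+a$. So $\Psi_*$ sends $\mu_f\otimes\gamma_0$ to within $2\epsilon$ of $\mu_{f_*}\otimes\gamma_{\Pi_*f}$.

\medskip\noindent{\em Fine levels.} Let $j_0\le j<j_1$ and $Q=\Pi_{j+1}-\Pi_j$. On $V\times V$ consider the system
$$
\dot q=-Qp,\qquad\dot p=Q\,G_{j_1}^{-1}P\nabla U(q).
$$
The vector field is globally Lipschitz and has zero divergence. Its flow $\Theta_t$ is therefore a bijection that preserves Lebesgue measure, and it does not depend on $g$. For $0\le t\le\pi/2$ put
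$$
a_t=f_{j+1}+(\cos t)\,Qf,\qquad b_t=\Pi_jf+(\sin t)\,Qf,
$$
so that $\dot a_t=-Qb_t$ and $\dot b_t=Qa_t$. Let $h_t$ be the density of $\mu_{a_t}\otimes\gamma_{b_t}$. Its normalising constant does not depend on $t$. Since $Q$ is self-adjoint for $\langle\cdot,G\,\cdot\rangle$, along a trajectory we have
\begin{align*}
-\frac d{dt}\log h_t(q,p)&=-\langle\nabla U(q-a_t),Q(p-b_t)\rangle+\langle Q(p-b_t),\nabla U(q)-Ga_t\rangle\\
&=\big\langle Q(p-b_t),\ \nabla U(q)-\nabla U(q-a_t)-Ga_t\big\rangle .
\end{align*}
Under $h_t$, the vector $q-a_t$ has law $\mu$, and $Q(p-b_t)$ is an independent centred Gaussian vector of $V_{j+1}$ with bounded covariance operator. As $\Theta_t$ preserves Lebesgue measure,
\begin{align*}
\int|h_{\pi/2}\circ\Theta_{\pi/2}-h_0|&\le\int_0^{\pi/2}\!\!\int\Big|\frac d{dt}(h_t\circ\Theta_t)\Big|\,dt\\
&\le C\sup_tE\big\|P_{j+1}\big(\nabla U(v+a_t)-\nabla U(v)-Ga_t\big)\big\| .
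\end{align*}
The vector $a_t$ is a convex combination of $f_j$ and $f_{j+1}$. By (\ref{taylor}) and (\ref{conc}), $\Theta_{\pi/2}$ sends $\mu_{f_j}\otimes\gamma_{\Pi_jf}$ to within
$$
C\big(2^{j(d/2-\beta)}+n^{d/2}2^{-2j\beta}+\|P_{j+1}Df_j\|+\|P_{j+1}Df_{j+1}\|\big)
$$
of $\mu_{f_{j+1}}\otimes\gamma_{\Pi_{j+1}f}$.

Let $\Psi$ be $\Psi_*$ followed by these maps for $j=j_0,\dots,j_1-1$. Because $\beta>d/2$, the first two terms sum to $O(n^{d/2}\rho^2)$. Since $f_{j_1}=0$ and $\|P_jx\|\le\|P_{j+1}x\|$, the total error is bounded by (\ref{bound}).\hfill$\Box$

\step{3.1.6 End of the proof}
Given an observation $q$ of law $\mu_f$, draw $p$ from $\gamma_0$ and keep the second component of $\Psi(q,p)$. Given an observation $p$ of law $\gamma_f$, draw $q$ from $\mu_0$ and keep the first component of $\Psi^{-1}(q,p)$. If $G$ is a function of $\hat\varepsilon$, both kernels are measurable in $\hat\varepsilon$. When $\hat\varepsilon$ is not good we define them arbitrarily. By Lemmas \ref{lemU} and \ref{swap}, $\cE_n$ is asymptotically equivalent to the observation of $\hat\varepsilon$ and of a vector of law $\gamma_f$, provided that the expectation of (\ref{bound}) on the good event tends to zero uniformly in $g$. By Lemma \ref{lemU}, we may replace $D$ by $F-G$ in (\ref{bound}), at a cost $O(n^{-d/2}\log n)$.

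For (i), take $G=F$, which is admissible by Lemma \ref{lemU}. Only the term $n^{d/2}\rho^2$ remains. The resulting experiment is equivalent to $\cF_n$, since $\hat\varepsilon$ can be simulated from $A$.

For (ii), put $\bar\lambda_i=E(\lambda_i\mid A)$ for $i\in\Gamma_n$, and suppose that $A$ is good. Divide each cell of level $j_1$ into boxes with sides of order $\ell^{3/4}$. Let $J'$ be obtained by averaging $\bar\lambda$ over each box. By Lemma \ref{lemT}(b), $3c_0-o(1)\le J'_i\le C$. On each cell, let $J$ be the sum of $J'$ and of the orthogonal projection of $\bar\lambda-J'$ onto the polynomials of degree at most $2m$. This projection is $O(\ell^{-1/4})$ uniformly, because $\bar\lambda-J'$ is bounded and has zero sum on each box. Set $J_i=1$ if $i\notin\Gamma_n$ or if $A$ is not good. Then $c\le J_i\le C$, and for good $A$,
\begin{equation}\label{moments}
PJ=P\bar\lambda,\qquad P\,\diag(J)\,P=P\,\diag(\bar\lambda)\,P .
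\end{equation}

Take $G=\diag(J)$. Then $P(F-G)P=P\,E(R(\varepsilon)\mid A)\,P$. By (\ref{basis}) and (\ref{R}), the last two terms of (\ref{bound}) are $O(s_n(2))$, where
$$
s_n(\kappa)=\sum_{j=j_0}^{j_1}n^{d/2}\,2^{-j\beta}L_j^{-\kappa/2}.
$$
This is a geometric sum of $O(\log n)$ terms. The first term has order $n^{(d^2-2\beta\kappa)/(4\beta+2d)}$, and the last is $O(n^{d/2-(1-\delta)\beta})$. Therefore
\begin{equation}\label{sn}
s_n(\kappa)\to0\qquad\textrm{if }\beta>d^2/(2\kappa).
\end{equation}
In $\cG_n(J)$ with signal $f$, the pair formed by $J$ and the weighted least squares estimator in $V$ is sufficient. Given $J$, this estimator has law $\gamma_f$. Since $\hat\varepsilon$ can be simulated from its conditional law given $J$, we obtain $\Delta(\cE_n,\cG_n(J))\to0$.

It remains to prove (\ref{Jlambda}). Let $u\in V$. For good $A$, (\ref{moments}) gives $\sum_iu_iJ_i=E(\sum_iu_i\lambda_i\mid A)$. The function $v\mapsto\sum_iu_i\lambda(T^i(\hat\varepsilon+v))$ is $C\|u\|$-Lipschitz and bounded by $Cn^{d/2}\|u\|$. For good $\hat\varepsilon$ its variance is at most $C\|u\|^2$ under $\mu$, hence also under $\mu'$ by Lemma \ref{lemU}. The event that $\hat\varepsilon$ is not good contributes at most $Cn^{-d}n^d\|u\|^2$.

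Finally, the set $\cT$, the law of $\varepsilon$ given $A$, and the maps from $\hat\varepsilon$ to $F$, $J$ and $\Psi$ are the same for all Gibbs fields for $\Phi$. This gives the last assertion of the theorem.\hfill$\Box$

\subsection{Proof of the corollary}
By (\ref{ibp}), stationarity and A2), $1=E(\varepsilon_0\xi_0)\ge a_1E\varepsilon_0^2-a_2$. So the law of $\varepsilon$ belongs to $\cM$, and $I>0$ by Lemma \ref{lemM}.

\step{3.2.1 Equivalence above the threshold}
Here $\beta>\max(d/2,d^2/4)$. In Step 3.1.6 take for $G$ the identity multiplied by $I$. Then $\Pi_j=P_j$, so the $f_j$ are not random, and
$$
F-G=E(R(\varepsilon)\mid A)+\diag(\bar\lambda-I).
$$
The first matrix contributes $O(s_n(2))$ to (\ref{bound}), as before. For $e\in\cB_j$ and nonrandom $a$, Jensen's inequality, (\ref{basis}) and (\ref{upper}) give
$$
E\Big(\sum_ie_ia_i(\bar\lambda_i-I)\Big)^2\le\mathrm{Var}\Big(\sum_ie_ia_i\lambda_i\Big)\le CL_j^{d-\kappa}\|a\|_\infty^2 .
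$$
So the second matrix contributes $O(s_n(\kappa))$ in expectation, uniformly in $g$. We conclude by (\ref{sn}).

\step{3.2.2 Nonequivalence at and below the threshold}
Let $\beta_c=d^2/(2\kappa)$. For $\beta\le\beta_c$, the class $\Sigma(\beta,B)$ contains some $\Sigma(\beta_c,B')$, so we may assume $\beta=\beta_c$. Then $\beta>\max(d/2,d^2/4)$, and the main theorem allows us to replace $\cE_n$ by $\cG_n(J)$.

Put $L=\lfloor n^{2\beta/(2\beta+d)}\rfloor$ and $N=\lfloor n/L\rfloor^d$, so that $N\asymp L^\kappa$. Choose $\delta$ so small that $\ell/L=o(L^{-\kappa/2})$. For $w\in\{0,\dots,\lfloor n/L\rfloor-1\}^d$, let $e_w$ be the function $\phi(nx/L-w)$, normalised so that its values $e_{w,i}$ at the design points form a unit vector. For $b>0$ small enough, all the functions
$$
g=\sum_w\theta_we_w,\qquad\theta_w\in\{-b,0,b\},
$$
belong to $\Sigma(\beta,B)$.

Put $J_w=\sum_ie_{w,i}^2J_i$. The vector $u=(e_{w,i}^2)_i$ satisfies $\|u\|\le CL^{-d/2}$ and $\sum_i|u_i-(Pu)_i|\le C\ell/L$. By (\ref{Jlambda}), $J_w-\sum_ie_{w,i}^2\lambda_i$ is $o(L^{-\kappa/2})$ in quadratic mean. The variable $\sum_ie_{w,i}^2\lambda_i$ has mean $I$, so (\ref{upper}) and (\ref{lower}) give, uniformly in $w$,
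\begin{equation}\label{Jw}
E(J_w-I)^2\le C/N,\qquad E(J_w-I)_+\ge c/\sqrt N .
\end{equation}

Let $\mathsf N$ be the standard normal distribution function. Consider testing $g=0$ against $g=be_0$ with equal prior weights. The best probability of success tends to $\mathsf N(b\sqrt I/2)$ in $\cG_n(J)$, and equals $\mathsf N(b\sqrt{I'}/2)$ in $\cG_n(I')$. This settles the case $I'\ne I$.

For $I'=I$, let the $\theta_w$ be independent and uniform on $\{-b,0,b\}$. Put $X_w=\sum_ie_{w,i}J_iZ_i$. Given the data, the $\theta_w$ are independent, with weights proportional to $\exp(\theta X_w-J_w\theta^2/2)$. Consider the following decision problem. At each $w$, the statistician either abstains and receives $\pi_w=0$, or chooses $t\in[-1,1]$ and receives
$$
\pi_w=2\quad\textrm{if }\theta_w=0,\qquad\pi_w=-e^{Ib^2/2-t\theta_w}\quad\textrm{if }\theta_w\neq0 .
$$
The final gain is $\mathsf N(N^{-1/2}\sum_w\pi_w)$. The posterior mean of a bet $t$ is
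\begin{equation}\label{bet}
\frac{2-2e^{(I-J_w)b^2/2}\cosh(b(X_w-t))}{1+2e^{-J_wb^2/2}\cosh(bX_w)} .
\end{equation}
Given the data and the decisions, the $\pi_w$ are independent and bounded. Let $M$ and $s^2\le CN$ be the conditional mean and variance of their sum. Replacing them one at a time by Gaussian variables (Lindeberg's method), we find that the conditional expected gain is
$$
\mathsf N\big(M/\sqrt{N+s^2}\big)+O(N^{-1/2}).
$$

In $\cG_n(I)$ we have $J_w=I$, so (\ref{bet}) is never positive. No rule has an expected gain above $1/2+o(1)$.

In $\cG_n(J)$, bet $t=X_w$ whenever $J_w>I$ and $|X_w|\le1$, and abstain otherwise. By (\ref{bet}), $M\ge cM'$, where
$$
M'=\sum_w(J_w-I)_+1_{\{|X_w|\le1\}}\ge0 .
$$
Since $c\le J_w\le C$, we have $\P(|X_w|\le1\mid J)\ge c$. Hence (\ref{Jw}) gives $EM'\ge c\sqrt N$ and $EM'^2\le CN$. By the Paley--Zygmund inequality, $\P(M'\ge c\sqrt N)\ge c$. The expected gain of this rule is therefore at least $1/2+c$ for large $n$, and the distance between the two experiments stays bounded away from zero.\hfill$\Box$

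\section{Application}
We return to image analysis. By the main theorem, a single noisy image can be converted into a pair $(J,Z)$ whose law is within $o(1)$ of (\ref{gauss}) in total variation. The conversion does not require knowing the phase of the noise. With a kernel $K$ as in \cite{ES} and weights $K_i=K((x-i/n)/h)$, consider
$$
\hat g(x)=\frac{\sum_iK_iJ_iZ_i}{\sum_iK_iJ_i}.
$$
Under (\ref{gauss}) and given $J$, this is a Gaussian process in $(x,h)$. It is centred at a local average of $g$, and its covariance is an explicit function of $J$. Pixelwise $p$-values for these local averages can thus be calibrated jointly over all pixels and all bandwidths, with a total error $o(1)$.

We now show that, for $d=2$, the randomness of $J$ cannot be ignored at a critical point. Let $p_0$ be the standard normal density. Let $p=e^{-W}$ be a smooth positive probability density, equal to $p_0$ outside $[2,3]$, whose Fisher information is different from $1$. In other words,
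$$
k_0=\int(W''-1)\,p\ne0 .
$$
Any sufficiently oscillating perturbation of $p_0$ will do. Let $\psi:\R\to[-1,1]$ be smooth, odd, and equal to $1$ on $[1,\infty)$. For $a>0$ put
$$
\Phi(\omega)=W(\omega_0)-\log\cosh\big(a[\psi(\omega_0)+\psi(\omega_{-e_1})+\psi(\omega_{-e_2})]\big),
$$
where $(e_1,e_2)$ is the canonical basis. This is a bounded smooth perturbation of the potential of Gaussian white noise, and it satisfies A1) and A2).

The function $z(s)=\int e^{as\psi}p=\int e^{as\psi}p_0$ is even. Define $\vartheta$ by $e^{4\vartheta}=z(3)/z(1)$. As $a$ varies, $\vartheta$ takes every positive value. Let $(\sigma_i)$ be an Ising field with coupling $\vartheta$ and no external field on the triangular lattice, that is, on $\Z^2$ with edges in the directions $e_1$, $e_2$ and $e_1-e_2$. Put $s_i=\sigma_i+\sigma_{i+e_1}+\sigma_{i+e_2}$. Given $\sigma$, let the $\varepsilon_i$ be independent with densities $e^{as_i\psi}p/z(s_i)$.

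Each edge lies in exactly one triangle $\{i,i+e_1,i+e_2\}$, and $z(s_i)$ is proportional to the Ising weight of that triangle. So $(\sigma,\varepsilon)$ is a Gibbs field with energy
$$
\sum_iW(\varepsilon_i)-a\sum_i\sigma_i\big[\psi(\varepsilon_i)+\psi(\varepsilon_{i-e_1})+\psi(\varepsilon_{i-e_2})\big].
$$
The spins do not interact with each other in this energy. Summing over those that interact with $(\varepsilon_i)_{i\in\Gamma}$ shows that $\varepsilon$ is a Gibbs field for $\Phi$. Thus A3) holds, and the main theorem applies for all $\beta>1$, at every $\vartheta$ and in every phase.

We use the following known facts. The critical coupling is $\vartheta_c=\frac14\log3$. For $\vartheta\le\vartheta_c$ the Ising field is unique, stationary and invariant under $\sigma\mapsto-\sigma$. Increasing functions of it are nonnegatively correlated \cite{FKG}. Every linear combination $M$ of spins with nonnegative coefficients satisfies $EM^4\le3(EM^2)^2$ \cite{Leb}. The correlations $E(\sigma_0\sigma_k)$ are summable for $\vartheta<\vartheta_c$ \cite{ABF}, and $E(\sigma_0\sigma_k)\asymp|k|^{-1/4}$ for $\vartheta=\vartheta_c$ \cite{Ste,CIM}.

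\begin{Prop}\label{ising}
If $\vartheta<\vartheta_c$, the model (\ref{model}) is asymptotically equivalent to regression with i.i.d.\ Gaussian errors of variance $1/I$ for every $\beta>1$. If $\vartheta=\vartheta_c$, it is asymptotically equivalent to regression with i.i.d.\ Gaussian errors of some fixed variance if and only if $\beta>8$.
\end{Prop}
{\em Proof of Proposition \ref{ising}.} The function $\tilde\lambda(\sigma)=E(\lambda_0\mid\sigma)$ depends on finitely many spins. Let $\Sigma_0$ be their sum. For $|k|>2$, conditional independence gives $\mathrm{Cov}(\lambda_0,\lambda_k)=\mathrm{Cov}(\tilde\lambda,\tilde\lambda\circ T^k)$. The functions $C\Sigma_0\pm\tilde\lambda$ are increasing for large $C$, so
$$
|\mathrm{Cov}(\lambda_0,\lambda_k)|\le C^2E(\Sigma_0\cdot\Sigma_0\circ T^k).
$$
Hence (\ref{upper}) holds with $\kappa=2$ if $\vartheta<\vartheta_c$, and with $\kappa=1/4$ if $\vartheta=\vartheta_c$. By the corollary, it remains to check (\ref{lower}) at $\vartheta_c$.

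The function $\lambda(\omega)-W''(\omega_0)$ is even, and it does not change when a coordinate moves within $[2,3]$. Its conditional expectation given $\sigma$ is therefore the same as for $p=p_0$, so it is even in $\sigma$. Moreover,
$$
E(W''(\varepsilon_0)\mid\sigma)=1+k_0\,e^{as_0}/z(s_0).
$$
The odd part of $\tilde\lambda$ is thus $k_0\,y(s_0)$, where $y(s)=\sinh(as)/z(s)$. Since $|\psi|\le1$ and $\psi$ is not constant, $e^{as}/z(s)$ is strictly increasing and $e^{-as}/z(s)$ is strictly decreasing. So $y(s)-cs$ is increasing on $\{\pm1,\pm3\}$ for some $c>0$.

Fix a nonzero $\phi\in C_c^\infty((0,1)^2)$, write $u_i=\phi^2(i/L)$, and put
$$
X=\sum_iu_i(\lambda_i-I),\qquad X'=\sum_iu_i\,y(s_i),\qquad M=\sum_iu_is_i .
$$
Since $k_0X'$ is the odd part of $E(X\mid\sigma)$, we have $|k_0|\,E|X'|\le E|X|$ and $EX'^2\le CEX^2\le CL^{15/4}$. The variables $X'-cM$ and $M$ are centred and increasing, and $EM^2\asymp L^{15/4}$. By H\"older's inequality,
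$$
cL^{15/4}\le E(X'M)\le(E|X'|)^{1/2}(EX'^2)^{1/4}(EM^4)^{1/4}\le C(E|X'|)^{1/2}L^{45/16}.
$$
Therefore $E|X|\ge cL^{15/8}$, which is (\ref{lower}) with $d=2$ and $\kappa=1/4$. The threshold is $d^2/(2\kappa)=8$.\hfill$\Box$

\end{document}
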